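# Universally Optimal Sparse Federated Learning via a Fourth-Root Shared Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive optimizers are valued in federated learning (FL) because they adjust to unknown differences between coordinates. Sparse federated Adam saves uplink bandwidth by sharing one sparse mask among its updates. However, it has not been known which mask preserves adaptivity, or whether a mask can compete with more general compression. We answer both questions for devices that keep no private state between rounds. Our mask samples each coordinate in proportion to its gradient magnitude divided by the *fourth* root of its second moment. Call the joint law of a device's coordinate-wise Lipschitz constants the *profile* of the problem. For every profile with finite mean, we determine up to an absolute constant the minimax error of convex optimization over a box with $k$-sparse masks. Our mask attains this error without knowing the profile. With $B$ bits per upload in dimension $d$, and $B$ above a logarithmic threshold, the same algorithm is within a factor $O(\sqrt{\log(4d/B)})$ of the best $B$-bit protocol designed for the true profile, even one with unlimited local computation. No protocol has a ratio of smaller order. In contrast, masking by the Top-$k$ model updates can lose a factor $\sqrt{d/k}$ up to a logarithm, and sampling by magnitude can lose $(d/k)^{1/4}$. The same mask also gives a convergence guarantee for clipped Adam on non-convex objectives.

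## I. Introduction

In FL, many devices train one model by uploading updates to a server. The coordinates of these updates behave very differently: some are large, some are rare, and some are heavy-tailed. AdaGrad [2] and Adam [3] adjust to these differences without being told about them. The uplink is narrow, however, so a device can describe only a few coordinates per round.

Deng et al. [1] proposed FedAdam-SSM, in which one shared sparse mask (SSM) is applied to the updates of the model and of both moment estimates. They asked which mask is best. From an upper bound on the deviation from centralized Adam, they chose the Top-$k$ entries of the model update. Their finite-horizon convergence bounds contain terms that do not vanish with the number of rounds, and no lower bound is given.

Behind that design lies a basic question. *Can one mask use the uplink as well as a protocol tailored to the coordinate structure of the problem, whatever that structure is?* We determine the extent to which this is possible. Our contributions are as follows.

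1. **A fourth-root mask.** We propose FedAdam-FRM. A device keeps coordinate $j$ with probability roughly proportional to $|g_j|/V_j^{1/4}$, where $g$ is its gradient and $V$ is the second moment. It uploads one sparse integer vector and one exponent.
2. **Optimality for every profile.** We give an explicit quantity $\Phi_{n,k}(\mu)$ such that the minimax error over $[-D,D]^d$, with $n$ uploads and $k$-sparse masks, is $\Theta(D\Phi_{n,k}(\mu)/n)$ for every profile $\mu$. FedAdam-FRM attains it for all profiles at once (Theorems 1–3).
3. **The price of universality.** Against arbitrary $B$-bit protocols that know $\mu$, the best competitive ratio of a protocol that does not know $\mu$ is $\Theta(\sqrt{\log(4d/B)})$. FedAdam-FRM attains this ratio (Theorem 4).
4. **Non-convex objectives and existing masks.** The same quantity controls clipped Adam on non-convex objectives (Theorem 5). The mask of [1], Rand-$k$ and magnitude sampling each lose a polynomial factor (Proposition 2).

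Section II reviews related work, and Section III sets up the problem. Section IV gives the algorithm, and Section V analyzes the mask. Section VI states the convergence results, Section VII compares masks, and Section VIII concludes. All proofs are in the supplementary material.

## II. Significance and Related Work

### A. Sparse Federated Learning

Sampling by magnitude minimizes the Euclidean variance of one unbiased sparsified gradient [5]. Our rounding step combines the stochastic quantization of [6] with systematic sampling [21]. Namkoong et al. [7] learn coordinate sampling probabilities that compete with the best stationary distribution. Their benchmark is a sampler that does not see the current gradient, whereas ours is any protocol.

We claim no novelty for the exponent $2/3$ in Proposition 1, which arises when a fixed allocation is optimized in this geometry (compare [7], [18]). Scaling by a fourth root of the variance is also used in private mean estimation [8].

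### B. Adaptive Optimizers

Without compression, Levy and Duchi [4] showed that diagonally scaled gradient methods are minimax optimal on boxes and related domains. Our server adapts as in [12] and runs the scale-free learner of [9]. Ahn and Cutkosky [10] showed that its discounted form is clipped Adam and analyzed it through the conversion of [11]. Theorem 5 follows their approach.

### C. Communication-efficient Adaptive Optimization

Analyses of compressed adaptive methods [13]–[15], and the recent optimal regret bounds of [16], describe the compressor by a single contraction constant. For Top-$k$ this constant is $k/d$, however the coordinates differ. Acharya et al. [17] prove lower bounds for $B$-bit optimization that are worst-case over a norm ball of gradients. Our lower bounds build on the Assouad and chain-rule method of [17], [19], [20].

The closest instance-dependent result is that of Chen, Kairouz and Özgür [18]. It treats one-hot samples with $B\le\log_2d$ and large sample sizes, a regime complementary to ours. Adaptation to one unknown Gaussian variance is studied in [24].

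We know of no earlier matching bounds for every joint law of gradient magnitudes, and no earlier determination of the cost of not knowing that law.

## III. Preliminaries and Background

Operations on vectors are coordinate-wise. The letters $C,C_0,c$ denote positive absolute constants.

### A. Problem and Gradient Profile

There are $N$ devices and $T$ rounds, and hence $n=NT$ uploads. The objective is

$$F(w)=\frac1N\sum_{i=1}^N\mathbb E_{\xi\sim P_i}f(w,\xi),\qquad w\in\mathcal W\subseteq\mathbb R^d .$$

In round $t$, device $i$ receives a fresh independent sample $\xi_i^t\sim P_i$. The sample stands for all the data available to it in that round. In cross-device FL it is the entire dataset of a newly sampled device.

**Assumption 1 (Profile).** We have $\nabla F=\frac1N\sum_i\mathbb E_{P_i}\nabla f$, and $|\partial_jf(w,\xi)|\le a_j(\xi)$ for all $w\in\mathcal W$ and all $j$. The law $\mu$ of $a(\xi)$ under $\frac1N\sum_iP_i$ is called the *profile*. Its mean $\bar a$ satisfies $0<A:=\|\bar a\|_1<\infty$.

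In logistic regression, for example, $a$ is the vector of absolute feature values. Its coordinates may be dependent, sparse, or of infinite variance.

**Assumption 2 (Smoothness).** There are $\rho_j>0$ with sum $\rho$ such that, for all $x,y\in\mathbb R^d$,

$$\sum_j(\partial_jF(x)-\partial_jF(y))^2/\rho_j\le\sum_j\rho_j(x_j-y_j)^2 .$$

By Cauchy–Schwarz, this implies $\|\nabla F(x)-\nabla F(y)\|_1\le\rho\|x-y\|_\infty$.

Let $\mathcal C(\mu)$ be the class of problems with profile $\mu$, domain $\mathcal W=[-D,D]^d$, and $F$ convex on $\mathbb R^d$. When $N>1$, we also require Assumption 2 with $\rho\le(A/D)\sqrt{T/N}$. Any fixed smooth problem meets this requirement for large $T$, and linear problems always meet it.

### B. Communication Protocols

The downlink is free, so devices know all earlier messages. They may use shared and private random coins, but they keep no private state between rounds. The server outputs $\hat W\in\mathcal W$.

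**Definition 1.** In a *$B$-bit protocol*, each upload takes at most $2^B$ values and may depend arbitrarily on the whole function $f(\cdot,\xi_i^t)$.

In a *$k$-mask protocol*, a device computes a gradient $g$ at a point chosen by the server. It selects a set $S$ with $|S|\le k$, using $|g|$, the coins and the earlier messages. It may then upload $S$, $(g_j)_{j\in S}$ and any function of $|g|$, with unlimited precision.

The first class permits any local optimizer and any number of local steps. The second includes Top-$k$, Rand-$k$ and importance sampling of gradients. For a protocol $\pi$, put

$$\mathcal E(\pi,\mu)=\sup_{\mathcal C(\mu)}\Big(\mathbb EF(\hat W)-\min_{\mathcal W}F\Big),\qquad \mathcal E_B(\mu)=\inf_{B\text{-bit }\pi}\mathcal E(\pi,\mu).$$

The protocol in this infimum may be designed for $\mu$.

## IV. FedAdam-FRM

We first motivate the mask. The error of AdaGrad is governed by $\sum_j\sqrt{V_j}$. Sending $g_j/p_j$ with probability $p_j$ raises $\sqrt{V_j}$ by about $g_j^2/(2p_j\sqrt{V_j})$ on average. Minimizing the total increase subject to $\sum_jp_j=k$ suggests

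$$p_j\propto|g_j|/V_j^{1/4}.$$

This score is the geometric mean of the gradient magnitude $|g_j|$ and the normalized step $|g_j|/\sqrt{V_j}$. The calculation is only a heuristic, because the mask changes $V$, which in turn changes all later masks.

**Algorithm 1 (FedAdam-FRM).** The parameters are an integer $k\in[1,d]$, a decay $\beta\in(0,1]$, and a floor $\lambda_0$ that is zero or an integer power of two. Set $M^0=V^0=h^0=0$. In round $t=1,\dots,T$:

1. The server sets $U^t=-\operatorname{clip}(M^{t-1}/\sqrt{V^{t-1}})$, where clip projects onto $[-1,1]$ and $0/0=0$. In *convex mode*, $\beta=1$ and $W^t=DU^t$. In *non-convex mode*, $W^t=W^{t-1}+\eta U^t$. It broadcasts $W^t$ and $u=\beta h^{t-1}$.
2. Device $i$ computes $g=\nabla f(W^t,\xi_i^t)$. It finds the smallest integer power of two $\lambda\ge\lambda_0$ such that
$$\sum_j\frac{|g_j|}{\tau_j}\le k,\qquad\text{where }\tau_j=\max\{\lambda,\sqrt{\lambda u_j}\}.\tag{1}$$
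3. Let $X_j=\sum_{l\le j}|g_l|/\tau_l$, and let $\upsilon$ be a fresh uniform variable on $[0,1)$. The device sets $z_j=\lfloor X_j+\upsilon\rfloor-\lfloor X_{j-1}+\upsilon\rfloor$. It uploads $\log_2\lambda$ and $(\operatorname{sign}(g_j)z_j)_j$. If $g=0$, it uploads the zero vector instead, and we put $\lambda=\lambda_0$.
4. The server decodes $\hat g^t_{i,j}=\operatorname{sign}(g_j)z_j\tau_j$ and forms $G^t=\sum_i\hat g_i^t$. It updates
$$M^t=\beta M^{t-1}+G^t,\qquad V^t=\beta^2V^{t-1}+(G^t)^2,$$
$$h^t=u+\sum_i\Big(\sqrt{u^2+(\hat g_i^t)^2}-u\Big).$$

Thus $h$ accumulates the devices' increments of the root second moment. When $N=1$, it equals $\sqrt V$.

Each $z_j$ is $|g_j|/\tau_j$ rounded up or down without bias, and $\sum_jz_j\le k$. Hence $\hat g$ is unbiased and $k$-sparse, and Algorithm 1 is a $k$-mask protocol. This one vector determines all moment updates, and the server computes the model update from them. The number of possible integer vectors is at most

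$$2^k\binom{d+k}{k}\le(4ed/k)^k.\tag{2}$$

## V. Design of the Shared Sparse Mask

### A. Sparsification Error

For $a\in[0,\infty)^d$, $H\in(0,\infty)^d$ and real $n\ge1$, define

$$\psi_k(a,H)=\min_{p\in[0,1]^d,\ \sum_jp_j\le k}\ \sum_j\min\Big\{a_j,\frac{a_j^2}{p_jH_j}\Big\},$$

$$\Phi_{n,k}(\mu)=\inf_H\Big\{\|H\|_1+n\,\mathbb E_{a\sim\mu}\psi_k(a,H)\Big\}.\tag{3}$$

A summand with $p_j=0$ equals $a_j$. One can read $H_j$ as the error tolerated in coordinate $j$. Each entry is either sampled, at a variance cost, or abandoned, at a bias cost. The infimum makes these choices with full knowledge of $\mu$.

**Proposition 1.** Let $\sigma_j^2=\mathbb Ea_j^2$ and $\|\sigma\|_{2/3}=(\sum_j\sigma_j^{2/3})^{3/2}$. Then:

1. $\Phi_{n,k}\ge\sqrt n\,A$.
2. $\Phi_{n,k}\le\sqrt{k'/k}\;\Phi_{n,k'}$ for $k\le k'$.
3. $\Phi_{n,k}\le2\sqrt n\,\big(\|\sigma\|_1+\|\sigma\|_{2/3}/\sqrt k\big)$.
4. If $a$ is deterministic, then $\Phi_{n,k}=\min_p\sum_ja_j\min\{n,2\sqrt{n/p_j}\}$, over the same set of $p$.

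Let $\zeta^t=G^t-N\nabla F(W^t)$. This is the combined error from sampling, data imbalance and sparsification. Define

$$\Xi_t=\mathbb E\sum_j\Big(\sum_{r\le t}\beta^{2(t-r)}(\zeta_j^r)^2\Big)^{1/2},\qquad n_t=N\sum_{r\le t}\beta^{t-r}.$$

**Theorem 1.** Under Assumption 1, Algorithm 1 satisfies, for every $t$,

$$\Xi_t\le40\,\Phi_{n_t,k}(\mu)+10NA+n_tk\lambda_0 .$$

**Remark 1.** The algorithm has no exploration phase and does not estimate $\mu$. The bound nevertheless contains no logarithm and no dimension-dependent start-up cost.

### B. A Lower Bound for Every Profile

**Theorem 2.** For every profile $\mu$ and all integers $N,T,B\ge1$, every $B$-bit protocol and every $B$-mask protocol $\pi$ satisfies

$$\mathcal E(\pi,\mu)\ge\frac{D\,\Phi_{n,B}(\mu)}{128\,n}.$$

**Remark 2.** Thus $B$ bits are worth no more than $B$ well-chosen coordinates, up to a constant factor in the error. Quantization, sketching and local training cannot change this.

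## VI. Convergence Analysis

In convex mode the output is $\hat W=\frac1T\sum_tW^t$.

**Theorem 3 (Convexity).** Let $T\ge N$ and $\lambda_0\le A/(nk)$, for example $\lambda_0=0$. For every profile $\mu$,

$$\frac{D\,\Phi_{n,k}(\mu)}{128\,n}\le\inf_{k\text{-mask }\pi}\mathcal E(\pi,\mu)\le\mathcal E(\text{Algorithm 1},\mu)\le\frac{CD\,\Phi_{n,k}(\mu)}{n}.$$

If Assumption 2 holds with arbitrary $\rho$, the upper bound holds with the additional term $CD^2\rho/T$.

**Remark 3.** By Proposition 1, the error is $O\big(D(\|\sigma\|_1+\|\sigma\|_{2/3}/\sqrt k)/\sqrt{NT}\big)$. The first term is the usual bound for uncompressed AdaGrad. If $\sigma_j\propto j^{-\alpha}$ with $\alpha>3/2$, in any unknown order, then one coordinate per upload attains that bound up to a constant independent of $d$.

We next count bits. Encoding the exponent requires a finite dynamic range, so let $\mathcal M_R$ be the set of profiles on $[0,1]^d$ with $A\ge1/R$. The range will enter only through $\log\log R$.

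**Theorem 4 (Price of universality).** Put $\Lambda=\log_2(4d/B)$. Suppose that $T\ge N$, $R\ge\max\{n,4\}$ and $C_0\log_2(d\log_2R)\le B\le d$.

(a) Let $k=\lfloor B/(16\Lambda)\rfloor$, and let $\lambda_0$ be the largest power of two not exceeding $1/(nkR)$. On $\mathcal M_R$, Algorithm 1 is a $B$-bit protocol, and

$$\mathcal E(\text{Algorithm 1},\mu)\le C\sqrt\Lambda\;\mathcal E_B(\mu)\qquad\text{for every }\mu\in\mathcal M_R.$$

(b) If $n\ge3\Lambda d/B$, then for every $B$-bit protocol $\pi$ there is $\mu\in\mathcal M_R$ with

$$\mathcal E(\pi,\mu)\ge c\sqrt\Lambda\;\mathcal E_B(\mu).$$

**Remark 4.** The factor $\sqrt\Lambda$ comes from naming the selected coordinates. A protocol that knows the profile can sometimes avoid this cost. Part (b) shows that no single protocol avoids it for all profiles.

In non-convex mode, the server runs clipped Adam with $\beta_1=\beta$ and $\beta_2=\beta^2$.

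**Theorem 5 (Non-convexity).** Let Assumptions 1 and 2 hold with $\mathcal W=\mathbb R^d$, and let $F(W^0)-\inf F\le\Delta$. Choose $K>1$ with $N\le K\le T$, and set

$$\beta=1-1/K,\qquad\eta=\sqrt{\Delta/(\rho KT)},\qquad\lambda_0\le A/(nk).$$

Output $W^t$ with probability $(1-\beta^t)/T$ for $t<T$, and $W^T$ otherwise. Then

$$\mathbb E\|\nabla F(\hat W)\|_1\le23\sqrt{\frac{\Delta\rho K}{T}}+C\,\frac{\Phi_{NK,k}(\mu)}{NK}.$$

**Remark 5.** Let $n_\varepsilon\ge2$ satisfy $\Phi_{n_\varepsilon,k}\le\varepsilon n_\varepsilon$. Such a number exists by dominated convergence. If $N^2\le n_\varepsilon$ and $\varepsilon^2\le\Delta\rho$, then $K=n_\varepsilon/N$ gives gradient norm $O(\varepsilon)$ after $O(n_\varepsilon\Delta\rho/\varepsilon^2)$ uploads. With finite second moments and $\varepsilon\le A$, this is

$$O\big((\|\sigma\|_1^2+\|\sigma\|_{2/3}^2/k)\,\Delta\rho/\varepsilon^4\big).$$

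## VII. Comparison with Existing Masks

Let $d\ge2k$, $T\ge N$ and $n\ge(d/k)^{3/2}$. Consider a deterministic profile with $k$ entries equal to $1$ and all others equal to $(k/d)^{3/2}$. By Remark 3, Algorithm 1 has error $O(Dk/\sqrt n)$, wherever the large entries lie.

**Proposition 2.** The following bounds hold however the server forms its output from the uploads.

(a) Suppose each device reveals only the coordinates in a random mask, drawn independently of the data with marginals $p_j=ka_j^\alpha/\sum_la_l^\alpha$, where $\alpha\in[0,1]$. Its worst-case error is at least

$$c\,(d/k)^{|3\alpha-2|/4}\cdot Dk/\sqrt n .$$

(b) Consider FedAdam-SSM [1] with denominator offset $\epsilon=0$, any learning rate, any $\beta_1,\beta_2\in[0,1)$, and any number of local steps on $f(\cdot,\xi_i^t)$. Break ties by index or at random. For some placement of the large entries, its worst-case error is at least

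$$c\sqrt{\frac{d}{k\log_2(2ed/k)}}\cdot\frac{Dk}{\sqrt n}.$$

**Remark 6.** Rand-$k$ ($\alpha=0$) loses $(d/k)^{1/2}$, and magnitude sampling ($\alpha=1$) loses $(d/k)^{1/4}$. The loss in (b) has a simple cause. Adam's model update is unchanged when a gradient coordinate is rescaled, so a mask based on it cannot tell which coordinates matter.

## VIII. Conclusion

We have shown that one shared mask is minimax optimal among sparse masks for every gradient profile. In bits, it attains the best possible order of competitive ratio against protocols that know the profile.

Our lower bounds concern convex objectives on boxes and devices without private state, so they do not cover error feedback. A matching lower bound for Theorem 5 remains open, as does an analogue for matrix preconditioners with low-rank uploads.

## References

[1] X. Deng, J. Li, K. Wei, L. Shi, Z. Xiong, M. Ding, W. Chen, S. Jin, and H. V. Poor, "Towards communication-efficient federated learning via sparse and aligned adaptive optimization," arXiv:2405.17932, 2024.

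[2] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *JMLR*, 2011.

[3] D. Kingma and J. Ba, "Adam: A method for stochastic optimization," *ICLR*, 2015.

[4] D. Levy and J. Duchi, "Necessary and sufficient geometries for gradient methods," *NeurIPS*, 2019.

[5] J. Wangni, J. Wang, J. Liu, and T. Zhang, "Gradient sparsification for communication-efficient distributed optimization," *NeurIPS*, 2018.

[6] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," *NeurIPS*, 2017.

[7] H. Namkoong, A. Sinha, S. Yadlowsky, and J. Duchi, "Adaptive sampling probabilities for non-smooth optimization," *ICML*, 2017.

[8] M. Aumüller, C. Lebeda, B. Nelson, and R. Pagh, "PLAN: Variance-aware private mean estimation," *PoPETs*, 2024.

[9] F. Orabona and D. Pál, "Scale-free online learning," *Theor. Comput. Sci.*, 2018.

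[10] K. Ahn and A. Cutkosky, "Adam with model exponential moving average is effective for nonconvex optimization," *NeurIPS*, 2024.

[11] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," *ICML*, 2023.

[12] S. Reddi et al., "Adaptive federated optimization," *ICLR*, 2021.

[13] X. Li, B. Karimi, and P. Li, "On distributed adaptive optimization with gradient compression," *ICLR*, 2022.

[14] Y. Wang, L. Lin, and J. Chen, "Communication-efficient adaptive federated learning," *ICML*, 2022.

[15] W. Liu et al., "LoDAdaC: A unified local training-based decentralized framework with adaptive gradients and compressed communication," arXiv:2604.09970, 2026.

[16] S. Yang, D.-Y. Li, and L. Zhang, "Distributed online convex optimization with compressed communication: Optimal regret and applications," arXiv:2604.09276, 2026.

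[17] J. Acharya, C. Canonne, P. Mayekar, and H. Tyagi, "Information-constrained optimization: Can adaptive processing of gradients help?" arXiv:2104.00979, 2021.

[18] W.-N. Chen, P. Kairouz, and A. Özgür, "Pointwise bounds for distribution estimation under communication constraints," arXiv:2110.03189, 2021.

[19] J. Acharya, C. Canonne, Z. Sun, and H. Tyagi, "Unified lower bounds for interactive high-dimensional estimation under information constraints," *NeurIPS*, 2023.

[20] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," *NeurIPS*, 2014.

[21] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, 1949.

[22] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, 1965.

[23] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

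[24] T. T. Cai and H. Wei, "Distributed adaptive Gaussian mean estimation with unknown variance: Interactive protocol helps adaptation," *Ann. Statist.*, 2022.

# Supplementary Material

## A. Proof of Proposition 1

Coordinates with $\bar a_j=0$ contribute nothing to (3) and can be ignored.

For item 1, each summand of $\psi_k$ is at least $a_j^2/(a_j+H_j)$, which is convex in $a_j$. By Jensen's inequality, coordinate $j$ contributes at least

$$H_j+\frac{n\bar a_j^2}{\bar a_j+H_j}\ge(2\sqrt n-1)\bar a_j\ge\sqrt n\,\bar a_j .$$

For item 2, replace $(p,H)$ by $(pk/k',\,H\sqrt{k'/k})$. For item 3, assume $\sigma$ is finite, and take $p_j=\min\{1,k\sigma_j^{2/3}/\sum_l\sigma_l^{2/3}\}$ and $H_j=\sigma_j\sqrt{n/p_j}$. For item 4, minimize over each $H_j$ first. ∎

## B. Proof of Theorem 1

We treat $\lambda$ as the price of one unit of the mask budget. The key fact is that the total price $k\lambda$ is bounded by the growth of $h$ itself. Define

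$$\omega_u(x)=\sqrt{u^2+x^2}-u,\qquad\varphi(a,H,\lambda)=a\min\Big\{1,\max\Big(\frac aH,\sqrt{\frac\lambda H}\Big)\Big\}.$$

The function $\omega_u(x)$ is nonincreasing in $u$. Writing it as $x^2/(\sqrt{u^2+x^2}+u)$ gives

$$\tfrac25\min\{|x|,x^2/u\}\le\omega_u(x)\le\min\{|x|,x^2/(2u)\},\tag{4}$$

where both minima equal $|x|$ when $u=0$.

**Lemma 1.** Fix one upload, with its $g,u,\lambda$. Let $e_j=\mathbb E\,\omega_{u_j}(\hat g_j)$, with expectation over the rounding. For every $H\in(0,\infty)^d$:

(a) $k\lambda\le k\lambda_0+5\sum_je_j$.

(b) If $\max\{u_j,\lambda,|g_j|\}\ge H_j$, then $e_j\le\varphi(|g_j|,H_j,\lambda)$.

(c) $\sum_j\varphi(|g_j|,H_j,\lambda)\le\frac52\psi_k(|g|,H)+k\lambda/10$.

*Proof.* The rounding satisfies $\mathbb E|\hat g_j|=|g_j|$. Moreover, $\tau_j\le|\hat g_j|\le|g_j|+\tau_j$ whenever $\hat g_j\ne0$.

(a) Suppose $\lambda>\lambda_0$. Then $\lambda/2$ violates (1). Doubling $\lambda$ at most doubles each $\tau_j$, so $k\le2\sum_j|g_j|/\tau_j$. Also $\lambda/\tau_j=\min\{1,\tau_j/u_j\}$. Hence (4) gives $\omega_{u_j}(\hat g_j)\ge\frac25|\hat g_j|\lambda/\tau_j$. Take expectations and sum over $j$.

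(b) By (4), $e_j\le|g_j|$. This proves the claim if $\lambda\ge H_j$ or $|g_j|\ge H_j$, since then $\varphi=|g_j|$. Otherwise $u_j\ge H_j>\lambda$, so $\tau_j=\sqrt{\lambda u_j}$ and

$$e_j\le\frac{|g_j|(|g_j|+\tau_j)}{2u_j}\le|g_j|\max\Big(\frac{|g_j|}{H_j},\sqrt{\frac{\lambda}{H_j}}\Big).$$

(c) For scalars with $0<p\le1$, we have $a^2/H\le a^2/(pH)$ and

$$a\sqrt{\lambda/H}\le\frac52\cdot\frac{a^2}{pH}+\frac{\lambda p}{10}.$$

Since also $\varphi\le a$, we get $\varphi\le\frac52\min\{a,a^2/(pH)\}+\lambda p/10$. This holds for $p=0$ as well. Sum over $j$ with the minimizing $p$. ∎

Fix $t$ and $H$. For each $r\le t$, multiply the round-$r$ quantities $g,\hat g,\lambda,\tau,u,h,\zeta$ by $\beta^{t-r}$, keeping their names. Then $u=h^{r-1}$ in round $r$, and

$$h_j^r=h_j^{r-1}+\sum_i\omega_{h_j^{r-1}}(\hat g_{i,j}^r).$$

By homogeneity, Lemma 1 still holds, with $\lambda_0$ replaced by $\beta^{t-r}\lambda_0$. We use these rescaled quantities for the rest of this section.

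**Lemma 2.** $\mathbb E\|h^t\|_1\le8\|H\|_1+5n_t\mathbb E\psi_k(a,H)+2NA+n_tk\lambda_0/5$.

*Proof.* Fix $j$. Let $Z^r$ be the part of $h_j^r-h_j^{r-1}$ contributed by uploads to which Lemma 1(b) does not apply. For those uploads, $|\hat g_j|\le|g_j|+\tau_j\le2H_j$.

Given the past, $Z^r$ is therefore a sum of independent variables in $[0,2H_j]$, with total mean at most $N\bar a_j$. Put $L=H_j+N\bar a_j/2$. Conditionally on the past,

$$\mathbb E(Z^r)^2\le(\mathbb EZ^r)^2+2H_j\mathbb EZ^r\le2L\,\mathbb EZ^r.$$

Since $\min\{z,L\}\ge z-z^2/(4L)$, it follows that $\mathbb EZ^r\le2\,\mathbb E\min\{Z^r,L\}$.

Now $Z^r=0$ once $h_j^{r-1}\ge H_j$, and $h_j^{r-1}\ge\sum_{r'<r}Z^{r'}$. Hence $\sum_r\min\{Z^r,L\}\le H_j+L$ on every path. This gives $\mathbb E\sum_rZ^r\le4H_j+N\bar a_j$.

Bound all other increments by Lemma 1(b) and (c):

$$\mathbb E\|h^t\|_1\le4\|H\|_1+NA+\frac52\,\mathbb E\sum_{r,i}\psi_k(|g_i^r|,H)+\frac1{10}\,\mathbb E\sum_{r,i}k\lambda_i^r .$$

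By Lemma 1(a), the last term is at most $n_tk\lambda_0/10+\frac12\mathbb E\|h^t\|_1$. We may move the second summand to the left, because $\mathbb E\|h^t\|_1\le tNA<\infty$.

Finally, $\psi_k$ is nondecreasing in $a$, and $\psi_k(xa,H)\le x\psi_k(a,H)$ for $0\le x\le1$. Thus $\mathbb E\sum_{r,i}\psi_k(|g_i^r|,H)\le n_t\mathbb E\psi_k(a,H)$. ∎

**Lemma 3.** $\Xi_t\le5\,\mathbb E\|h^t\|_1$.

*Proof.* We use an argument of von Bahr–Esseen type [22]. For $u>0$, the derivative of $\omega=\omega_u$ is odd, increasing, and concave on $[0,\infty)$. Hence $\omega'(x+y)-\omega'(x)\le2\omega'(y)$ for $y\ge0$. Integration and symmetry give

$$\omega(x+y)\le\omega(x)+\omega'(x)y+2\omega(y)\qquad(x,y\in\mathbb R).\tag{5}$$

Let $X$ have mean $m$. Apply (5) with $x=-m$ and $y=X$, and use $\omega(m)\le m\omega'(m)$. This gives $\mathbb E\omega(X-m)\le2\mathbb E\omega(X)$. Applying (5) successively to independent centered summands then gives

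$$\mathbb E\,\omega\Big(\sum_i(X_i-\mathbb EX_i)\Big)\le4\sum_i\mathbb E\,\omega(X_i).$$

For $u=0$ the same bound follows from the triangle inequality. Conditioning on the past, we obtain $\mathbb E\,\omega_{h_j^{r-1}}(\zeta_j^r)\le4\,\mathbb E(h_j^r-h_j^{r-1})$.

Let $y^r=h_j^r+\sum_{r'\le r}\omega_{h_j^{r'-1}}(\zeta_j^{r'})$. Since $y^{r-1}\ge h_j^{r-1}$,

$$\sqrt{(y^{r-1})^2+(\zeta_j^r)^2}\le y^{r-1}+\omega_{h_j^{r-1}}(\zeta_j^r)\le y^r .$$

By induction, $(\sum_{r\le t}(\zeta_j^r)^2)^{1/2}\le y^t$. Also $\mathbb Ey^t\le5\,\mathbb Eh_j^t$. Sum over $j$. ∎

Combining Lemmas 2 and 3 and taking the infimum over $H$ proves Theorem 1. ∎

## C. Proof of Theorem 2

All our lower bounds use the following linear problems, with identical $P_i$. Draw $\theta$ uniformly from $\{\pm1\}^d$. To generate a sample, draw $a\sim\mu$, and then independent signs $s_j$ with means $\theta_j\delta_j(a)$, where $0\le\delta_j\le1/2$. Set $f(w,\xi)=\sum_js_ja_jw_j$.

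With $\gamma_j=\mathbb E[a_j\delta_j(a)]$, we have

$$F(\hat W)-\min_{\mathcal W}F\ge D\sum_j\gamma_j\mathbf 1\{\theta_j\hat W_j\ge0\}.\tag{6}$$

A *record* consists of all coins and all messages, with each message preceded by some side information about its sample. The side information has a law that does not depend on $\theta$. Let $Q_\theta$ be the law of the record, let $\theta^{(j)}$ be $\theta$ with coordinate $j$ flipped, and put

$$\kappa_j=\mathbb E_\theta\,\mathrm{KL}(Q_\theta\,\|\,Q_{\theta^{(j)}}).$$

Pairing $\theta$ with $\theta^{(j)}$ and using the Pinsker and Jensen inequalities gives

$$\Pr(\theta_j\hat W_j\ge0)\ge\tfrac12\big(1-\sqrt{\kappa_j/2}\big)\ge\tfrac14-\tfrac18\kappa_j.\tag{7}$$

Consider one message $Y$, and condition on $\theta$ and on the record preceding $Y$. Let $L_j\in[1/3,3]$ be the likelihood ratio of its sample under $\theta^{(j)}$ relative to $\theta$. The likelihood ratio of $Y$ is $\mathbb E[L_j\mid Y]\ge1/3$. Since $\mathrm{KL}\le\chi^2$, the conditional divergence of this message is at most

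$$3\,\mathbb E\big(\mathbb E[L_j\mid Y]-1\big)^2.\tag{8}$$

By the chain rule, $\kappa_j$ is at most the expected sum of (8) over the $n$ messages.

The next lemma says that any short message carries information like a fractional mask.

**Lemma 4.** Take $a$ as the side information. Under the conditioning above, let $I_j\in[0,1]$ be the mutual information in bits between $s_j$ and $Y$. Then

$$\kappa_j\le30\sum_{\text{messages}}\mathbb E[\delta_j(a)^2I_j].$$

If $Y$ conditionally takes at most $2^B$ values, then $\sum_jI_j\le B$.

*Proof.* The ratio $L_j$ depends only on $s_j$. Its two values differ by $4\delta_j/(1-\delta_j^2)\le16\delta_j/3$. Pinsker's inequality gives

$$\mathbb E\big(\Pr(s_j=1\mid Y)-\Pr(s_j=1)\big)^2\le\tfrac{\ln2}{2}I_j .$$

So (8) is at most $3\cdot\frac{256}{9}\cdot\frac{\ln2}2\,\delta_j^2I_j\le30\delta_j^2I_j$. The signs are conditionally independent, so $\sum_jI_j\le I(s;Y)\le B$. ∎

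The last assertion applies to $B$-mask protocols too. Given $a$, the coins and the past, the mask is fixed, and the message depends on at most $B$ signs.

It remains to choose biases that defeat every such fractional mask. We obtain them from a fixed point. Discard the coordinates with $\bar a_j=0$.

**Lemma 5.** There are $H_j>0$ and a measurable function $\lambda(a)\ge0$ such that, with $\varphi_j=\varphi(a_j,H_j,\lambda(a))$,

$$H_j=n\,\mathbb E\varphi_j\ \text{ for all }j,\qquad B\lambda(a)=\sum_j\varphi_j\ \text{ for all }a.\tag{9}$$

Moreover, $\Phi_{n,B}(\mu)\le2\|H\|_1$.

*Proof.* Fix $H$ and $a\ne0$. The function $\lambda\mapsto\sum_j\varphi(a_j,H_j,\lambda)/\lambda$ is continuous and decreases strictly from $\infty$ to $0$. It therefore equals $B$ at a unique point $\lambda(a,H)$, which depends continuously on $(a,H)$. Put $\lambda(0,H)=0$.

The map $H\mapsto\big(n\,\mathbb E\varphi(a_j,H_j,\lambda(a,H))\big)_j$ is continuous by dominated convergence. Since $\min\{a_j,a_j^2/H_j\}\le\varphi\le a_j$, it maps the box

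$$\prod_j\Big[\,n\,\mathbb E\min\{a_j,a_j^2/(n\bar a_j)\},\ n\bar a_j\,\Big]$$

into itself. The lower endpoints are positive. Brouwer's theorem gives (9).

For $a\ne0$, take $p_j=\min\{1,\varphi_j/\lambda\}$, so that $\sum_jp_j\le B$. We claim that $\min\{a_j,a_j^2/(p_jH_j)\}\le\varphi_j$. This is clear if $\varphi_j=a_j$. Otherwise $\varphi_j\ge a_j^2/H_j$ and $\varphi_j^2\ge a_j^2\lambda/H_j$, which cover the cases $p_j=1$ and $p_j=\varphi_j/\lambda$, respectively. Hence $n\,\mathbb E\psi_B(a,H)\le\|H\|_1$. ∎

Choose

$$\delta_j(a)=\tfrac18\min\Big\{1,\max\Big(\frac{a_j}{H_j},\sqrt{\frac{\lambda(a)}{H_j}}\Big)\Big\}.$$

By (9), $\gamma_j=H_j/(8n)$. Since $\min\{H_j,a_j^2/H_j\}\le\min\{a_j,a_j^2/H_j\}\le\varphi_j$, we have $64H_j\delta_j^2\le\lambda+\varphi_j$. Therefore every message satisfies

$$64\sum_jH_j\delta_j^2I_j\le B\lambda+\sum_j\varphi_j=2\sum_j\varphi_j .$$

Lemma 4 and (9) give $\sum_jH_j\kappa_j\le\frac{60}{64}\|H\|_1$. By (6) and (7), the error averaged over $\theta$ is at least

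$$\frac D{8n}\Big(\frac14-\frac18\Big)\|H\|_1\ge\frac{D\,\Phi_{n,B}(\mu)}{128\,n}.\qquad∎$$

## D. Proof of Theorem 3

We use the following regret bound of [9], with the constant stated in [10].

**Lemma 6.** Let $x_1,\dots,x_t$ be real, and put $u_r=-\operatorname{clip}\big(\sum_{l<r}x_l\big/\sqrt{\sum_{l<r}x_l^2}\big)$, with $0/0=0$. For every $v\in[-1,1]$,

$$\sum_{r\le t}x_r(u_r-v)\le4\Big(\sum_{r\le t}x_r^2\Big)^{1/2}.$$

**Lemma 7.** Let $F$ be convex and satisfy Assumption 1. Run the server in convex mode on any conditionally unbiased gradient messages, and let $w^*$ minimize $F$ over the box. Then

$$\mathbb EF(\hat W)-F(w^*)\le\frac{24D\,\Xi_T}{n}+\min\Big\{\frac{4DA}{\sqrt T},\frac{16DA+288D^2\rho}{T}\Big\},\tag{10}$$

where the second option requires Assumption 2. On $\mathcal C(\mu)$ with $T\ge N$, the minimum is at most $304DA/\sqrt n$.

*Proof.* Put $S=\sum_t(F(W^t)-F(w^*))$, so that $F(\hat W)-F(w^*)\le S/T$. Convexity and unbiasedness give

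$$N\,\mathbb ES\le\mathbb E\sum_t\langle G^t,W^t-w^*\rangle.$$

By Lemma 6 and $|\partial_jF|\le\bar a_j$, the right side is at most $4D(\Xi_T+N\sqrt TA)$. This proves the first option.

For the second, fix $j$. Let $\gamma=N\partial_jF(w^*)$ and $E_j^2=\sum_t(G_j^t-\gamma)^2$. We claim that, on every path,

$$\sum_tG_j^t(W_j^t-w_j^*)\le4D(3E_j+2|\gamma|).\tag{11}$$

For $\gamma=0$ this follows from Lemma 6. By symmetry, suppose $\gamma>0$, so that $w_j^*=-D$. Let $t_0$ be the least positive integer with $\gamma\sqrt{t_0}\ge2E_j+\gamma$. For $t_0\le t\le T$,

$$M_j^t\ge t\gamma-\sqrt tE_j\ge\sqrt t\,(E_j+\gamma)\ge\sqrt{V_j^t}.$$

Thus $W_j^{t+1}=w_j^*$, and rounds after $t_0$ contribute nothing to (11). Up to time $\min\{t_0,T\}$, we have $\sqrt{V_j}\le E_j+\gamma\sqrt{t_0}\le3E_j+2\gamma$. Lemma 6 now gives (11).

Convexity and Assumption 2 imply, by [23, Thm. 2.1.5] after rescaling coordinates,

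$$\sum_j\frac{(\partial_jF(w)-\partial_jF(w^*))^2}{\rho_j}\le2\big(F(w)-F(w^*)-\langle\nabla F(w^*),w-w^*\rangle\big).$$

The inner product is nonnegative on the box. The Minkowski, Cauchy–Schwarz and Jensen inequalities then give $\mathbb E\sum_jE_j\le\Xi_T+N\sqrt{2\rho\,\mathbb ES}$. Summing (11) over $j$, we obtain

$$\mathbb ES\le12D\,\Xi_T/N+8DA+12D\sqrt{2\rho\,\mathbb ES}.$$

The last term is at most $\frac12\mathbb ES+144D^2\rho$, which proves (10).

For the final assertion, use the first option if $N=1$. Otherwise use $T\ge\sqrt n$ and $D\rho/T\le A/\sqrt n$. ∎

Since $N\le\sqrt n$, Theorem 1 and item 1 of Proposition 1 give $\Xi_T\le51\,\Phi_{n,k}$ and $A/\sqrt n\le\Phi_{n,k}/n$. Lemma 7 yields the upper bounds. The lower bound is Theorem 2. ∎

## E. Proof of Theorem 4

**Part (a).** For large $C_0$, we have $k\ge1$, and hence $k\ge B/(32\Lambda)$. The function $x\log_2(4ed/x)$ is increasing on $(0,d]$, and $\Lambda\ge2$. Therefore

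$$k\log_2(4ed/k)\le\frac B{16\Lambda}\big(\Lambda+\log_2(16e\Lambda)\big)\le B/2 .$$

By (2), there are at most $2^{B/2}$ integer vectors. Since $|g_j|\le1$, every $\lambda\ge d/k$ satisfies (1). So the exponent takes at most $1+\log_2(4dnR)\le2^{B/2}$ values, and the upload fits in $B$ bits.

Also $\lambda_0\le A/(nk)$. Theorem 3, item 2 of Proposition 1, and Theorem 2 give

$$\mathcal E(\text{Algorithm 1},\mu)\le C\sqrt{32\Lambda}\;\frac{D\,\Phi_{n,B}(\mu)}{n}\le128C\sqrt{32\Lambda}\;\mathcal E_B(\mu).$$

**Part (b).** We use profiles whose supports come from a hidden list. The list is short enough to be indexed with $B/2$ bits, but too long to be learned. Put

$$m=\lfloor B/2\rfloor,\qquad b=\lfloor d/m\rfloor,\qquad\nu=b\log_2b,\qquad J=2^{m-1}.$$

The hypotheses give $b\ge2$, $\log_2b\ge\Lambda/3$ and $\nu\le n$. For large $C_0$, they also give $J\ge2^{10}b^4$.

Split the first $mb$ coordinates into $m$ blocks of size $b$, and ignore the rest. A *transversal* is a set with one coordinate from each block. For a list $\mathcal K$ of $J$ transversals, define the profile $\mu_{\mathcal K}$ as follows. With probability $\nu/n$ the sample is *active*, and $a$ is the indicator of a uniformly chosen member of the list. Otherwise $a=0$. Then $A=m\nu/n\ge1/R$, so $\mu_{\mathcal K}\in\mathcal M_R$.

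*Step 1: a protocol that knows the list.* If its gradient is nonzero, a device names a member of $\mathcal K$ that contains the support. It rounds those $m$ entries to $\pm1$ without bias and sends the signs. This needs $J2^m+1\le2^B$ messages.

The expected total of $\|\hat g\|_2^2$ over all uploads is at most $m\nu$. The Jensen and Cauchy–Schwarz inequalities give $\Xi_T\le\sqrt{mb\cdot m\nu}$. Also $A/\sqrt n\le m\sqrt\nu/n$. By Lemma 7, for every list,

$$\mathcal E_B(\mu_{\mathcal K})\le\frac{CDm\sqrt{b\nu}}n=\frac{CDm\nu}{n\sqrt{\log_2b}}.\tag{12}$$

*Step 2: uniform supports.* Fix $\pi$. First suppose that an active sample has a uniformly random transversal $(S_1,\dots,S_m)$ as its support. Use the linear problems of Section C with $\delta_j\equiv\delta=1/16$. Take only the activity indicator as side information.

Inactive samples contribute nothing to $\kappa_j$. For an active sample, let $L_j$ be the likelihood ratio of its gradient. It equals $1$ if $j$ is outside the support, and $|L_j-1|\le4\delta$ otherwise. The sum of (8) over block $l$ is therefore at most

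$$48\delta^2\,\mathbb E\sum_j\Pr(S_l=j\mid Y)^2\le48\delta^2\,\mathbb E\max_j\Pr(S_l=j\mid Y)\le48\delta^2\,\frac{I(S_l;Y)+1}{\log_2b}.$$

The last step is Fano's inequality. The $S_l$ are independent, so $\sum_lI(S_l;Y)\le B\le3m$. There are $\nu$ active samples in expectation, and hence

$$\sum_j\kappa_j\le\frac{192\delta^2m\nu}{\log_2b}\le mb.$$

By (7), the average of $\Pr(\theta_j\hat W_j\ge0)$ over the $mb$ coordinates is at least $1/8$.

*Step 3: a random list.* Now draw the members of $\mathcal K$ independently and uniformly, independently of $\theta$. The samples can be coupled to equal those of Step 2 unless two active samples choose the same list index. That event has probability at most $\nu^2/(2J)$.

Let $y_j$ be the fraction of list members that contain $j$. Then $\gamma_j=\delta\nu y_j/n$ and $\mathbb E|y_j-1/b|\le(bJ)^{-1/2}$. By (6), the error averaged over $\mathcal K$ and $\theta$ is at least

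$$\frac{D\delta m\nu}{n}\Big(\frac18-\frac{\nu^2}{2J}-\sqrt{\frac bJ}\Big)\ge\frac{Dm\nu}{256\,n}.$$

Some fixed list therefore has $\mathcal E(\pi,\mu_{\mathcal K})\ge Dm\nu/(256n)$. Comparison with (12) proves (b). ∎

## F. Proof of Theorem 5

Write $\nabla^t=\nabla F(W^t)$, and put

$$K_t=\sum_{r=0}^{t-1}\beta^r\le K,\qquad x_t=\mathbb E\langle\nabla^t,U^t\rangle,\qquad X_t=\sum_{r\le t}\beta^{t-r}x_r .$$

Apply Lemma 6 in each coordinate to the sequence $(\beta^{t-r}G_j^r)_{r\le t}$. By scale invariance its decisions are $U_j^r$. Choosing the best comparator and taking expectations gives

$$NX_t\le-\mathbb E\|M^t\|_1+4\,\mathbb E\|\sqrt{V^t}\|_1 .$$

Lemma 6 applied to the martingale differences $\beta^{t-r}\zeta_j^r$ likewise gives $\mathbb E\|\sum_{r\le t}\beta^{t-r}\zeta^r\|_1\le4\Xi_t$.

By smoothness, $\|\nabla^r-\nabla^t\|_1\le\rho\eta(t-r)$. Hence $\sum_{r\le t}\beta^{t-r}\|\nabla^r-\nabla^t\|_1\le\rho\eta K^2$, and

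$$\mathbb E\|M^t\|_1\ge N\big(K_t\,\mathbb E\|\nabla^t\|_1-\rho\eta K^2\big)-4\Xi_t,$$

$$\mathbb E\|\sqrt{V^t}\|_1\le N\big(\sqrt{K_t}\,\mathbb E\|\nabla^t\|_1+\rho\eta K^2\big)+\Xi_t .$$

Using $4\sqrt{K_t}\le K_t/2+8$ and $\|\nabla^t\|_1\le A$, we obtain

$$X_t\le-\tfrac12K_t\,\mathbb E\|\nabla^t\|_1+\Gamma,\qquad\Gamma=8A+5\rho\eta K^2+\frac8N\max_{r\le T}\Xi_r .$$

Let $\ell_t=1-\beta$ for $t<T$, and let $\ell_T=1$. Then

$$\sum_t\ell_tX_t=\sum_tx_t,\qquad\sum_t\ell_tK_t=T,\qquad\sum_t\ell_t\le2T/K.$$

The output equals $W^t$ with probability $\ell_tK_t/T$.

Smoothness also gives $F(W^t)-F(W^{t-1})\le\eta\langle\nabla^t,U^t\rangle+\rho\eta^2/2$. Summing yields $\sum_tx_t\ge-\Delta/\eta-\rho\eta T/2$. Combining these facts,

$$\mathbb E\|\nabla F(\hat W)\|_1\le\frac{2\Delta}{\eta T}+\rho\eta+\frac{4\Gamma}K\le\frac{2\Delta}{\eta T}+21\rho\eta K+\frac{32\,(NA+\max_r\Xi_r)}{NK}.$$

Finally, $n_t\le NK\le n$ and $NA\le\sqrt{NK}\,A\le\Phi_{NK,k}$. Theorem 1 therefore gives $\Xi_t\le51\,\Phi_{NK,k}$. Substituting $\eta$ completes the proof. ∎

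## G. Proof of Proposition 2

We use the linear problems of Section C. Put $x=d/k\ge2$.

**(a)** In Lemma 4, $I_j=0$ unless $j$ is in the mask. Hence $\kappa_j\le30np_j\delta_j^2$. Since $p_j\ge1/(2x^{3/2})$ and $n\ge x^{3/2}$, we may choose $\delta_j=(30np_j)^{-1/2}\le1/2$. Then $\kappa_j\le1$, and (6) and (7) give error at least

$$\frac{cD}{\sqrt n}\sum_j\frac{a_j}{\sqrt{p_j}}.$$

Now $\sum_la_l^\alpha\ge k\max\{1,\tfrac12x^{1-3\alpha/2}\}$. The large entries therefore contribute at least $kx^{1/2-3\alpha/4}/\sqrt2$ to the displayed sum. The small entries contribute at least $kx^{3\alpha/4-1/2}/2$. This proves (a).

**(b)** In FedAdam-SSM, the moments start at zero, and each device runs Adam from the global state $(W,M,V)$. It takes the Top-$k$ set $S$ of its model update and uploads the three updates on $S$. The server averages them.

On linear losses with $\epsilon=0$, induction over local steps and rounds shows that $(W,\,M/a,\,V/a^2)$ and all masks are functions of the signs and coins alone. They do not depend on the positive vector $a$. Given $a$ and the past, an upload is determined by $Y=(S,(s_j)_{j\in S})$. This pair takes at most $2^{B'}$ values, where $B'=k\log_2(2ed/k)$.

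Use these pairs as the messages, and take $\delta_j\equiv\delta=\sqrt{d/(30nB')}\le1/2$. The numbers $\kappa_j$ do not depend on $a$, and Lemma 4 gives $\sum_j\kappa_j\le d$. Place the large entries on the $k$ coordinates with the smallest $\kappa_j$. By (6) and (7), these coordinates alone contribute error at least $Dk\delta/8$. ∎
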